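\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Safe, Monotone and Optimal Trust-Region Updates for\\
Constrained Reinforcement Learning Under Model Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For constrained reinforcement learning (RL) under model mismatch, Sun, He, Miao and Zou
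bound the worst-case reward loss and constraint violation of a trust-region update by
$O(M\sqrt{|\cA|}H^3\sqrt\delta)$. Here $\delta$ is the step size, $H$ the effective horizon
and $M$ an occupancy ratio. We give an update with no reward loss and no violation, on
general state spaces and for any number of constraints. Its worst-case reward is within
$O(H^3\delta)$ of the best policy in the trust region that has constraint slack of that order,
and $O(1/(H^2\delta))$ updates reach a policy that is locally optimal to the same accuracy.
Both bounds are optimal up to absolute constants: a sufficiently small constant in the first
makes the update NP-hard, and the second is a lower bound for all safe monotone trust-region
methods. We compute the update with a number of regularized policy evaluations that is free
of $M$ and $|\cA|$, logarithmic in the number of states, and independent of the state space
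for KL uncertainty sets.
\end{abstract}

\section{Introduction}
A policy that respects its constraints in a simulator can break them after deployment,
because the two environments have different dynamics. Robust constrained RL guards against
this by imposing the constraints, and measuring the reward, in the worst case over an
uncertainty set of transition kernels. When intermediate policies are also deployed, these
requirements matter at every iteration of training.

Sun, He, Miao and Zou \cite{sun} proposed robust constrained policy optimization (RCPO) for
this purpose. Let $H=1/(1-\gamma)$, and let $\delta$ be the radius of a Kullback--Leibler (KL)
trust region. Their main result \cite[Theorem 4.3]{sun} bounds the worst-case reward loss of
one update from a feasible policy $\pi_k$ by
\begin{equation}\label{eq:old}
O\big(M\sqrt{|\cA|}\,H^3\sqrt\delta\big),\qquad
M=\sup_{p,p'\in\cP}\|d^{\pi_k}_p/d^{\pi_k}_{p'}\|_\infty ,
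\end{equation}
and bounds the constraint violation by the same quantity plus an evaluation error. This
allows an update to be both worse and unsafe, and it does not imply any progress. The ratio
$M$ can also be infinite, for instance for KL balls on a continuous state space.

In this paper we determine, up to absolute constants, what an efficient safe trust-region
update can guarantee. Our algorithm, monotone RCPO (MRCPO), keeps feasible policies exactly
feasible and never lowers the worst-case reward. Not moving would achieve that much, so the
substance lies in the progress: each update competes, up to $O(H^3\delta)$, with \emph{every}
policy in the trust region that has slack of this order (Theorem~\ref{thm:feasible}). Values
can vary by order $H^2\sqrt\delta$ over the region, so the error is of second order in its
radius. With one strictly satisfiable constraint, an infeasible start is repaired in finitely
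many steps (Theorem~\ref{thm:infeasible}). Theorems~\ref{thm:hard} and \ref{thm:steps} show
that the error and the number of iterations are optimal in both $\delta$ and $H$.

Each update has two steps, robust policy improvement and certification. The first maximizes a
concave model in which the adversary remains free to choose the kernel. The second checks the
candidate before accepting it.

The main difficulty is to maximize the model without paying for the size of the state space.
The agent may move at all states at once, while the adversary may concentrate on any one of
them. We show that a method which sees only one worst-case kernel per evaluation can need
$\Omega(|\cS|/\log|\cS|)$ evaluations for a single useful step (Theorem~\ref{thm:oracle}). We
therefore regularize the adversary by a KL divergence between trajectory laws, and the agent
by a quadratic weighted by the adversary's occupancy measure. This reduces the dependence to
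$\log|\cS|$, and removes it for KL balls (Theorem~\ref{thm:solver}). It also yields
$\alpha$-stationary policies in $\tilde O(\alpha^{-3})$ evaluations.

Our optimality guarantees are local; global optimization is NP-hard \cite{kit26}. As in
\cite{sun}, policy evaluation is a subroutine, and we do not bound its sample complexity.

\section{Related Work}
\textbf{Constrained RL.}
For constrained Markov decision processes (MDPs) \cite{altman}, the trust-region methods of
\cite{cpo,pcpo} come with $O(\sqrt\delta)$ bounds on loss and violation. They build on
conservative policy iteration \cite{kl} and on \cite{trpo}, where the surrogate error for a
single kernel is shown to be quadratic in the largest change of the policy. Feasible iterates
for a single kernel are obtained in \cite{chow,anytime}. These arguments use linearity or
smoothness properties that robust values lack.

\textbf{Robust RL.}
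Robust dynamic programming for rectangular uncertainty is due to \cite{iyengar,nilim}; see
\cite{li} for continuous state spaces. Projected subgradient descent reaches Euclidean
stationarity $\alpha$ in $O(|\cA|^4H^{14}\alpha^{-4})$ steps, and passing to a Frank--Wolfe
gap, the kind of measure used here, costs a further factor $|\cS|^2$
\cite[Lemma 2.4 and (8)]{kit26}.

\textbf{Constrained RL under Model Uncertainty.}
The closest work is \cite{sun}, which followed the primal-dual method of \cite{wang}.
Kitamura et al.\ \cite{kit25} use an epigraph form with bisection on the reward, a device that
we borrow. Their $\tilde O(\alpha^{-4})$ global guarantee was refuted in \cite{kit26}, which
proves that feasibility with many constraints is NP-hard under $(s,a)$-rectangularity. Global
guarantees are stated in \cite{rnpg} under a kernel domination condition and a statewise
optimality assumption, and in \cite{rrpo} for uncertainty sets of small diameter. Policies on
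an augmented state space are studied in \cite{gg}. These results concern the returned policy.
They do not make each iterate feasible and improving.

\textbf{Optimization Tools.}
Our model is of the prox-linear type \cite{dp}. Proximal methods for weakly convex constraints
\cite{bdl,jg} keep their outer iterates feasible, and \cite{jg} reaches Fritz John points with
$O(\alpha^{-4})$ subgradients. These apply to the tabular problem, in Euclidean geometry. Our
solver adapts Sherman's regularizer for box-simplex games \cite{sherman,jt}, combined with
optimistic updates \cite{rs} and the conditional relative entropy of occupancy measures
\cite{neu}. Our hardness proof uses the bilinear form of Max-Cut, as in \cite{an}.

\section{Preliminaries and Problem Formulation}
\subsection{Constrained MDP}
The state space $\cS$ is standard Borel, the action space $\cA$ is finite, the discount factor
is $\gamma\in(0,1)$, and the initial distribution is $\rho$. There are measurable signals
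$r_0,\dots,r_m:\cS\times\cA\to[0,1]$ with $m\ge1$. The reward is $r_0$ and the others are
utilities. Policies are stationary, randomized and measurable. Put
$r_i^\pi(s)=\sum_a\pi(a|s)r_i(s,a)$. For a transition kernel $p=(p_s^a)$, the occupancy
measure and the values are
\[
d_p^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t\in\cdot\mid s_0\sim\rho,\pi,p),
\qquad V_{i,p}^\pi(\rho)=H\,\E_{s\sim d^\pi_p}[r_i^\pi(s)].
\]

\subsection{Robust MDP}
The uncertainty set $\cP$ is $(s,a)$-rectangular: it consists of all measurable kernels with
$p_s^a\in\cP_s^a$. We take each $\cP_s^a$ convex, since convex hulls do not change robust
values. Let $\sigma_s^a(v)=\inf_{q\in\cP_s^a}\int v\,dq$. For bounded measurable $v$, we assume
that $\sigma_s^a(v)$ is measurable and is approached uniformly in $(s,a)$ by kernels in $\cP$.
This is automatic for countable $\cS$. For KL balls it follows by using exponential tilts of
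the center with rational parameters.

For bounded measurable $g$, let $W^\pi[g]$ be the fixed point of the monotone
$\gamma$-contraction
\begin{equation}\label{eq:bellman}
w\mapsto\Big(s\mapsto g(s)+\gamma\sum_a\pi(a|s)\sigma_s^a(w)\Big).
\end{equation}
It is a subsolution of the Bellman equation of every $p\in\cP$, and an arbitrarily accurate
solution for suitable $p\in\cP$. Iterating these relations gives the standard facts
\cite{iyengar}
\begin{equation}\label{eq:W}
\E_\rho W^\pi[g]=H\inf_{p\in\cP}\E_{d_p^\pi}[g],\qquad
\|W^\pi[g]-W^\pi[g']\|_\infty\le H\|g-g'\|_\infty .
\end{equation}
The robust value, action value and advantage functions are
\[
V_i^\pi=W^\pi[r_i^\pi],\qquad Q_i^\pi(s,a)=r_i(s,a)+\gamma\sigma_s^a(V_i^\pi),\qquad
A_i^\pi=Q_i^\pi-V_i^\pi .
\]
Thus $V_i^\pi(\rho):=\E_\rho V_i^\pi=\inf_{p\in\cP}V^\pi_{i,p}(\rho)$.

\subsection{Problem Formulation}
Given thresholds $d_1,\dots,d_m$, the problem is
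\begin{equation}\label{eq:problem}
\max_\pi V_0^\pi(\rho)\quad\text{s.t.}\quad V_i^\pi(\rho)\ge d_i,\quad i=1,\dots,m .
\end{equation}
Fix $\delta>0$ and put $\eta=\sqrt{\delta/2}$. We assume $H\eta\le1$; otherwise the bounds of
\cite{sun} exceed $H$ and are vacuous. Our trust region is
\[
B(\pi)=\big\{\mu:\ \tfrac12\|\mu(\cdot|s)-\pi(\cdot|s)\|_1\le\eta\ \text{ for all }s\big\}.
\]
It is imposed at each state, whereas \cite{sun} averages over states. By Pinsker's inequality
it contains every $\mu$ with $\sup_s\KL(\mu\|\pi)(s)\le\delta$. The best reward available in
one step with slack $\nu$ is
\[
\OPT_\nu(\pi)=\sup\big\{V_0^\mu(\rho):\ \mu\in B(\pi),\ V_i^\mu(\rho)\ge d_i+\nu
\text{ for }i=1,\dots,m\big\},
\]
where $\sup\emptyset=-\infty$. A feasible $\pi$ is \emph{$\nu$-locally optimal} if
$V_0^\pi(\rho)\ge\OPT_\nu(\pi)-\nu$.

\section{Monotone Robust Constrained Policy Optimization}
We first describe the algorithm and its guarantees. Section~\ref{sec:practical} solves its
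subproblem, and Section~\ref{sec:lower} gives the lower bounds. The proofs are in the appendix.

\subsection{Algorithm Design}
RCPO fixes one worst-case kernel for each signal and linearizes. A violation of order
$\sqrt\delta$ is inherent in this choice. Let the initial state move to two states with
probabilities $(q,1-q)$, $q\in[\frac13,\frac23]$, and let these two states be the only ones
with nonzero signals, each visited at most once. Action $1$ earns reward $1$ at both. Utility
$1$ is earned by action $1$ at the first and by action $0$ at the second. For the uniform
policy with $d_1=\gamma/2$, the kernel $q=\frac12$ is a worst case for both signals. With this
kernel RCPO raises both probabilities of action $1$ by the same $t=\Theta(\sqrt\delta)$, for
fixed $\gamma$. The linearized constraint still holds, but the robust utility is
$d_1-\gamma t/3$.

We instead keep the infimum over kernels in the model. Given the current policy $\pi$ and
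estimates $\hat Q_i$ of $Q_i^\pi$, define
\begin{equation}\label{eq:model}
L_i(\mu)=H\inf_{p\in\cP}\E_{s\sim d_p^\pi}\Big[r_i^\pi(s)
+\sum_a\big(\mu(a|s)-\pi(a|s)\big)\hat Q_i(s,a)\Big].
\end{equation}
This function is concave in $\mu$ and uses only occupancy measures of $\pi$.

\begin{lemma}[Two-sided robust performance difference]\label{lem:model}
Let $\mu\in B(\pi)$ and $\|\hat Q_i-Q_i^\pi\|_\infty\le\epsilon$. Then
\[
\|V_i^\mu-V_i^\pi\|_\infty\le H^2\eta,\qquad |V_i^\mu(\rho)-L_i(\mu)|\le H^3\delta+2\epsilon .
\]
\end{lemma}

Both directions of the second bound are needed: one controls our candidate, and the other
controls its competitors. Let $\epsilon$ be the evaluation error of Assumption~\ref{ass:eval}
below, write $\hat V_i^\mu$ for the estimate of $V_i^\mu(\rho)$, and fix a tolerance
$\kappa\ge H^3\delta+4\epsilon$.

\textbf{Step 1: Robust Policy Improvement.}
For a reward target $b$, set $d_0=b$ and form \eqref{eq:model} at $\pi=\pi_k$. Find
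$\mu_b\in B(\pi_k)$ that solves, to within $\kappa$, the concave problem
\begin{equation}\label{eq:sub}
\sup_{\mu\in B(\pi_k)}\Psi_b(\mu),\qquad \Psi_b(\mu)=\min_{0\le i\le m}\{L_i(\mu)-d_i\}.
\end{equation}

\textbf{Step 2: Certification.}
The target $b$ is \emph{certified} if $\hat V_i^{\mu_b}\ge d_i+\epsilon$ for all
$i=0,\dots,m$. Algorithm~\ref{alg} chooses the target by bisection. Its analysis does not
require certification to be monotone in $b$.

\begin{algorithm}[ht]
\caption{Monotone Robust Constrained Policy Optimization}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\delta,\epsilon,\kappa$ and a feasible policy $\pi_0$.
 Set $N=\lceil1/(H\eta)\rceil+1$.
\FOR{$k=0,1,\dots$}
\STATE Set $b_j=\hat V_0^{\pi_k}+\epsilon+j\kappa$ for $0\le j\le N$, and
 $(\lo,\hi)\leftarrow(0,N)$
\WHILE{$\hi-\lo>1$}
\STATE Run Steps 1 and 2 with target $b_j$, where $j=\lfloor(\lo+\hi)/2\rfloor$
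\STATE Set $\lo\leftarrow j$ if $b_j$ is certified, and $\hi\leftarrow j$ otherwise
\ENDWHILE
\STATE If $\lo\ge1$, set $\pi_{k+1}=\mu_{b_{\lo}}$. Otherwise set $\pi_{k+1}=\pi_k$,
 \textbf{output} it and stop
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}
\begin{assumption}\label{ass:eval}
For each policy $\pi$ and each $i$, one evaluation returns a measurable
$\hat Q_i:\cS\times\cA\to[0,H]$ with $\|\hat Q_i-Q_i^\pi\|_\infty\le\epsilon$. We set
$\hat V_i^\pi=\E_{s\sim\rho,a\sim\pi}[\hat Q_i(s,a)]$.
\end{assumption}

\begin{theorem}\label{thm:feasible}
Under Assumption~\ref{ass:eval}, let $\kappa\ge H^3\delta+4\epsilon$. If $\pi_k$ is feasible,
then Algorithm~\ref{alg} gives
\begin{align*}
&\text{Worst-case reward improvement:}&
V_0^{\pi_{k+1}}(\rho)&\ge\max\big\{V_0^{\pi_k}(\rho),\ \OPT_{4\kappa}(\pi_k)-6\kappa\big\};\\
&\text{Constraint satisfaction:}&
V_i^{\pi_{k+1}}(\rho)&\ge d_i,\qquad i=1,\dots,m .
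\end{align*}
The algorithm stops within $1+H/\kappa\le1+1/(H^2\delta)$ iterations, and its output is
$6\kappa$-locally optimal.
\end{theorem}

Both losses in \eqref{eq:old} are thus replaced by zero, even when $\epsilon>0$. For this part
the estimates need only be accurate at $\rho$, as in \cite[Assumption 4.2]{sun}; uniform
accuracy is used for progress. No bound involves $M$, $|\cS|$, $|\cA|$, $m$ or a Slater margin.
The proof is unchanged if $B(\pi)$ is replaced, in both \eqref{eq:sub} and $\OPT$, by a subset
containing $\pi$, such as a statewise KL ball or its intersection with a parameterized class.

We next treat an infeasible start. Since feasibility is NP-hard with many constraints
\cite[Proposition 3.7]{kit26}, we take $m=1$, the setting of \cite[Theorem 4.4]{sun}, and use a
conservative greedy step \cite{kl}. Let $\hat a(s)$ be the first maximizer of
$\hat Q_1(s,\cdot)$ for $\pi_k$. Set
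\begin{equation}\label{eq:restore}
\pi_{k+1}(\cdot|s)=(1-\eta)\pi_k(\cdot|s)+\eta\mathbf 1_{\hat a(s)}\quad\text{if }\
\hat Q_1(s,\hat a(s))\ge\E_{a\sim\pi_k}[\hat Q_1(s,a)]+2\epsilon,
\end{equation}
and leave the policy unchanged at the other states.

\begin{theorem}\label{thm:infeasible}
Under Assumption~\ref{ass:eval}, let $m=1$, and let some policy have robust utility at least
$d_1+\xi$, where $\xi>0$ and $\xi\ge12H\epsilon$. From any $\pi_0$, each update
\eqref{eq:restore} stays in $B(\pi_k)$, lowers the robust reward by at most $H^2\eta$, and does
not lower the robust utility. For $k\ge(H/\eta)\log(2H/\xi)$ we have
$\hat V_1^{\pi_k}\ge d_1+\epsilon$, which certifies that $\pi_k$ is feasible.
\end{theorem}

From that point on Algorithm~\ref{alg} applies, and the constraint is never violated again.

\section{Practical Implementation}\label{sec:practical}
Suppose first that $\cS$ is finite and each $\cP_s^a$ is a polytope given by its vertices.
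Then $W^\pi[g]$ is the largest subsolution of \eqref{eq:bellman}, and subsolutions are
described by linear inequalities with one auxiliary variable per state-action pair. Hence
evaluation and \eqref{eq:sub} are linear programs. For rational data, one iteration with
$\epsilon=0$ and $\kappa=H^3\delta$ takes polynomial time.

For large state spaces we solve \eqref{eq:sub} by policy evaluations and statewise updates.
Like RCPO, the method uses approximate worst-case kernels and their occupancy measures. The
difference is that the signal is modified and a KL penalty is added.

\begin{assumption}\label{ass:kernel}
There is a kernel $p^0$ with $\KL(q\|p_s^{0,a})\le R<\infty$ for all $s,a$ and
$q\in\cP_s^a$. Given $\pi$, a bounded measurable $g$ and $\tau>0$, one evaluation returns a
kernel $p\in\cP$, together with $d_p^\pi$, that minimizes
\[
H\,\E_{s\sim d_p^\pi,\,a\sim\pi}\big[g(s)+\tau\KL(p_s^a\|p_s^{0,a})\big]
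\]
to within $\epsilon$.
\end{assumption}

For finite $\cS$, the uniform kernel gives $R\le\log|\cS|$ for every uncertainty set. For KL
balls on any state space, $R$ is the radius. The minimization is again a $\gamma$-contractive
Bellman equation, and for KL balls its inner step is an exponential tilt of the center, as it
is without the penalty.

Write $\pi=\pi_k$ and $\ip yf=\int f\,dy$. On $\{0,\dots,m\}\times\cS$ define
\[
\ell(i,s)=\frac{r_i^\pi(s)-d_i/H}{H\eta},\qquad
u^\mu(i,s)=\frac{\sum_a(\mu(a|s)-\pi(a|s))\hat Q_i(s,a)}{H\eta}.
\]
Since $\hat Q_i\in[0,H]$, we have $|u^\mu|\le1$ for $\mu\in B(\pi)$. A strategy of the
adversary is $z=(\lambda,p_0,\dots,p_m)$, with $\lambda$ a probability vector and $p_i\in\cP$.
It induces the probability measure $y_z(i,ds)=\lambda_i\,d_{p_i}^\pi(ds)$, and
\begin{equation}\label{eq:game}
\Psi_b(\mu)=H^2\eta\,\inf_z\ip{y_z}{\ell+u^\mu}.
\end{equation}
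Set $\bar R=\log(m+1)+HR$, $T=\lceil(3+27\bar R)/(H\eta)\rceil$ and $u_0=0$. For
$t=1,\dots,T$, perform the following two updates.

\textbf{Kernel Update.}
Let $G_t=t\ell+\sum_{j<t}u_j+u_{t-1}+\frac12u_{t-1}^2$ and
\[
J_{t,i}(p)=\E_{s\sim d_p^\pi,\,a\sim\pi}\big[G_t(i,s)+54\gamma H\,\KL(p_s^a\|p_s^{0,a})\big].
\]
Let $p_{t,i}$ minimize $(H^2\eta/t)J_{t,i}$ to within $\epsilon$. This is one evaluation, with
$g=H\eta\,G_t(i,\cdot)/t$ and $\tau=54\gamma H^2\eta/t$. Set
$\lambda_{t,i}\propto\exp(-J_{t,i}(p_{t,i})/54)$. Call the resulting strategy $z_t$, and put
$y_t=y_{z_t}$ and $Y_t=y_1+\dots+y_t$.

\textbf{Policy Update.}
Choose
\begin{equation}\label{eq:agent}
\mu_t\in\arg\max_{\mu\in B(\pi)}\ \ip{Y_t}{u^\mu}-\tfrac12\ip{y_t}{(u^\mu)^2},
\qquad u_t=u^{\mu_t}.
\end{equation}
After taking densities with respect to the state marginal of $Y_t$, this is a separate concave
quadratic program in $|\cA|$ variables at each state. The measurable maximum theorem provides
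a measurable solution.

\begin{theorem}\label{thm:solver}
Under Assumptions~\ref{ass:eval} and \ref{ass:kernel}, let $\kappa=H^3\delta+(T+1)\epsilon$
and $\bar\mu=\frac1T\sum_t\mu_t$. For every $\mu\in B(\pi)$,
\begin{equation}\label{eq:gap}
\Psi_b(\mu)\le H^2\eta\,\ip{Y_T/T}{\ell+u^\mu}\le\Psi_b(\bar\mu)+\kappa .
\end{equation}
Hence Theorem~\ref{thm:feasible} holds with this $\kappa$ and $\mu_b=\bar\mu$, and each
iteration uses $O\big(\frac{m\bar R}{H\eta}\log\frac2{H\eta}\big)$ evaluations.
\end{theorem}

The middle term of \eqref{eq:gap} also supplies approximate Fritz John multipliers.

\begin{corollary}\label{cor:fj}
In Theorem~\ref{thm:solver}, let $\alpha\in(0,1]$, $\eta=\alpha/(20H^3)$ and
$\epsilon\le H^3\delta/(T+1)$. After $O(m\bar RH^6\alpha^{-3}\log(2H/\alpha))$ evaluations,
Algorithm~\ref{alg} outputs a feasible $\pi$ with the following property. With
$d_0=V_0^\pi(\rho)$, some probability vector $\lambda$ and kernels $p_i\in\cP$ satisfy
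\[
\sum_{i=0}^m\lambda_i\big(V_{i,p_i}^\pi(\rho)-d_i\big)\le\alpha\eta,\qquad
\sup_{\pi'}\ H\sum_{i=0}^m\lambda_i\,\E_{s\sim d^\pi_{p_i},\,a\sim\pi'}[A_i^\pi(s,a)]\le\alpha .
\]
\end{corollary}

All terms of the first sum are nonnegative. It therefore says that $\lambda$ concentrates on
indices whose kernel is nearly worst-case and whose constraint is nearly active. The second
inequality is stationarity of the corresponding Lagrangian.

\section{Lower Bounds}\label{sec:lower}
All instances in this section are finite, with one constraint, two actions, and polytopes given
by their vertices. Evaluations are exact. We begin with the error of one update.

\begin{theorem}\label{thm:hard}
Fix rational $\gamma\in[\frac12,1)$ and $\eta\in(0,1/H]$. Given an instance and a feasible
$\pi$, consider finding a feasible $\mu\in B(\pi)$ with $V_0^\mu(\rho)\ge\OPT_\nu(\pi)-\nu$.
This takes polynomial time for $\nu=6H^3\delta$, and is NP-hard for $\nu=10^{-6}H^3\delta$.
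\end{theorem}

The number of iterations cannot be improved either, even with unlimited computation.

\begin{theorem}\label{thm:steps}
For every $C\ge1$ there is $c>0$ such that, whenever $\gamma\ge\frac12$ and $H\eta\le c$, some
instance and feasible $\pi_0$ have the following property. Suppose that $\pi_0,\dots,\pi_K$ are
feasible, $\pi_{k+1}\in B(\pi_k)$, and $V_0^{\pi_k}(\rho)\ge V_0^{\pi_0}(\rho)$ for all $k$. If
$\pi_K$ is $CH^3\delta$-locally optimal, then $K\ge c/(H^2\delta)$.
\end{theorem}

Finally, the penalty in Assumption~\ref{ass:kernel} cannot simply be dropped. Call an
evaluation \emph{unregularized} if it is as in Assumption~\ref{ass:eval}, or as in
Assumption~\ref{ass:kernel} with $\tau=0$.

\begin{theorem}\label{thm:oracle}
Let $\gamma\ge\frac12$ and $n\ge3$. There are a family of instances with $O(n)$ states, a common
feasible $\pi$, and $\nu\ge H^2\eta/768$ such that $\OPT_\nu(\pi)\ge V_0^\pi(\rho)+4\nu$ on every
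member. For a fixed rule of breaking ties among worst-case kernels, an algorithm that accesses
$\cP$ only through unregularized evaluations needs at least $(n-2)/(2\log_2n)$ of them to find,
with probability at least $\frac12$ on every member, a feasible $\mu$ with
$V_0^\mu(\rho)>V_0^\pi(\rho)+\nu$.
\end{theorem}

For fixed $\gamma$ and a sufficiently small fixed $\eta$, Theorems~\ref{thm:feasible} and
\ref{thm:solver} find such a policy with $O(\log n)$ evaluations.

\section{Conclusion}
Under rectangular model uncertainty, trust-region updates can be exactly safe and monotone
while competing with the whole trust region. The achievable error per update is
$\Theta(H^3\delta)$ unless $\mathrm P=\mathrm{NP}$, and the number of updates needed for local
optimality at that accuracy is $\Theta(1/(H^2\delta))$. We leave open whether the total of
$\tilde O(\alpha^{-3})$ evaluations is optimal, and what these evaluations cost in samples
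under function approximation.

\appendix
\section{Proof of Lemma~\ref{lem:model}}
Put $g(s)=\sum_a(\mu(a|s)-\pi(a|s))Q_i^\mu(s,a)$. Then
\[
V_i^\mu(s)=g(s)+\sum_a\pi(a|s)Q_i^\mu(s,a)
=g(s)+r_i^\pi(s)+\gamma\sum_a\pi(a|s)\sigma_s^a(V_i^\mu).
\]
Uniqueness of the fixed point gives $V_i^\mu=W^\pi[r_i^\pi+g]$. Since $Q_i^\mu\in[0,H]$, we have
$\|g\|_\infty\le H\eta$, and \eqref{eq:W} gives the first claim.

Each $\sigma_s^a$ is $1$-Lipschitz, so $\|Q_i^\mu-\hat Q_i\|_\infty\le H^2\eta+\epsilon$. Define
$\hat g$ like $g$, with $\hat Q_i$ in place of $Q_i^\mu$. By \eqref{eq:W},
$L_i(\mu)=\E_\rho W^\pi[r_i^\pi+\hat g]$, and
\[
|V_i^\mu(\rho)-L_i(\mu)|\le H\|g-\hat g\|_\infty\le2H\eta(H^2\eta+\epsilon)
\le H^3\delta+2\epsilon .
\]
This proves the second claim.\qed

\section{Proof of Theorem~\ref{thm:feasible}}
We omit the argument $\rho$. The targets satisfy
\begin{equation}\label{eq:grid}
V_0^{\pi_k}+j\kappa\le b_j\le V_0^{\pi_k}+j\kappa+2\epsilon .
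\end{equation}
When the bisection ends, $\hi=\lo+1$. Either $\lo=0$ or $b_{\lo}$ was certified. Either $\hi=N$
or $b_{\hi}$ was rejected.

If $\lo\ge1$, certification shows that $\pi_{k+1}$ is feasible and that
$V_0^{\pi_{k+1}}\ge b_{\lo}\ge V_0^{\pi_k}+\kappa$. If $\lo=0$, then $\pi_{k+1}=\pi_k$. This
proves feasibility and monotonicity. In both cases $V_0^{\pi_{k+1}}\ge b_{\lo}-2\epsilon$.

Let $\mu\in B(\pi_k)$ satisfy $V_i^\mu\ge d_i+4\kappa$ for all $i\ge1$, and put $b=b_{\hi}$. We
claim that $V_0^\mu<b+4\kappa$. If $\hi=N$, this follows from Lemma~\ref{lem:model} and
\eqref{eq:grid}, because $N\kappa\ge H^2\eta$. Suppose that $\hi<N$ and the claim fails.
Lemma~\ref{lem:model} gives $\Psi_b(\mu)\ge3\kappa$, so $\Psi_b(\mu_b)\ge2\kappa$. A second use
of the lemma gives $V_i^{\mu_b}\ge d_i+\kappa\ge d_i+2\epsilon$ for $i=0,\dots,m$. Then $b$
would have been certified, a contradiction. Therefore
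\[
V_0^\mu<b_{\lo}+5\kappa\le V_0^{\pi_{k+1}}+5\kappa+2\epsilon\le V_0^{\pi_{k+1}}+6\kappa .
\]

Every iteration but the last raises $V_0\in[0,H]$ by at least $\kappa$, which bounds the number
of iterations. In the last one $\pi_{k+1}=\pi_k$, and $\OPT_{6\kappa}\le\OPT_{4\kappa}$ gives
local optimality.\qed

\section{Proof of Theorem~\ref{thm:infeasible}}
The update lies in $B(\pi_k)$, so Lemma~\ref{lem:model} bounds the reward loss. Write
$v_k=V_1^{\pi_k}$, $q_k=Q_1^{\pi_k}$ and $w(s)=\sum_a\pi_{k+1}(a|s)q_k(s,a)$. At an updated state,
$q_k(s,\hat a(s))\ge\max\{v_k(s),\max_aq_k(s,a)-2\epsilon\}$. At any other state,
$w(s)=v_k(s)\ge\max_aq_k(s,a)-4\epsilon$. So at all states
\[
w\ge v_k,\qquad w\ge(1-\eta)v_k+\eta\big(\max_aq_k(\cdot,a)-4\epsilon\big).
\]
The function $w$ is the image of $v_k$ under the robust Bellman operator of $\pi_{k+1}$.
Iterating this monotone operator gives $v_{k+1}\ge w\ge v_k$.

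Let $\pi^\circ$ be the policy in the hypothesis, and put
$e_k=\sup_s(V_1^{\pi^\circ}(s)-v_k(s))$. Since $\sigma_s^a$ is monotone and commutes with adding
constants, $\max_aq_k(s,a)\ge V_1^{\pi^\circ}(s)-\gamma e_k$. Hence
$e_{k+1}\le(1-\eta/H)e_k+4\eta\epsilon$, and so $e_k\le H\exp(-k\eta/H)+4H\epsilon$. For the
stated $k$ this gives $V_1^{\pi_k}(\rho)\ge d_1+\xi/2-4H\epsilon\ge d_1+2\epsilon$.\qed

\section{Proof of Theorem~\ref{thm:solver}}
For probability measures $y,y'$, let $h(y,y')^2=\int(\sqrt{dy}-\sqrt{dy'})^2$ and
$\|f\|_y=\ip y{f^2}^{1/2}$. The Hellinger distance $h$ is a metric, and
$h(y,y')^2\le\KL(y\|y')$. With $h=h(y,y')$, we have
\begin{equation}\label{eq:hell}
|\ip{y'-y}f|\le\|f\|_\infty h^2+2h\|f\|_y,\qquad \|f\|_{y'}\le\|f\|_y+\|f\|_\infty h .
\end{equation}
The first bound follows from the identity
$y'-y=(\sqrt{y'}-\sqrt y)^2+2\sqrt y(\sqrt{y'}-\sqrt y)$ for densities and the Cauchy--Schwarz
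inequality. The second is the triangle inequality in $L^2$.

For a strategy $z$ of the adversary, define
\[
\cK(z)=\KL(\lambda\|\mathrm{unif})
+\gamma H\,\E_{(i,s)\sim y_z,\,a\sim\pi}\big[\KL(p_{i,s}^a\|p_s^{0,a})\big]\in[0,\bar R].
\]
The next lemma shows that $\cK$ is strongly convex in the Hellinger distance between occupancy
measures. It takes the place of the change of measure that introduces $M$ in \cite{sun}.

\begin{lemma}\label{lem:mix}
For strategies $z^1,\dots,z^n$ there is a strategy $\bar z$ with
$y_{\bar z}=\frac1n\sum_jy_{z^j}$. For $n=2$ it satisfies
$\cK(z^1)+\cK(z^2)-2\cK(\bar z)\ge\frac12h(y_{z^1},y_{z^2})^2$.
\end{lemma}
\begin{proof}
Write $y^j=y_{z^j}$ and $\bar y=\frac1n\sum_jy^j$. Choose nonnegative versions of
$\theta_j=dy^j/d(n\bar y)$ that sum to one everywhere. Set $\bar\lambda=\frac1n\sum_j\lambda^j$
and $\bar p_{i,s}^a=\sum_j\theta_j(i,s)p_{i,s}^{j,a}$. By convexity and rectangularity,
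$\bar p_i\in\cP$. For any $z$, the measure $y_z$ is the unique finite solution of
\[
y(i,\cdot)=(1-\gamma)\lambda_i\rho+\gamma\int\sum_a\pi(a|s)\,p_{i,s}^a(\cdot)\,y(i,ds).
\]
Averaging these equations over $j$ shows that $\bar y=y_{\bar z}$.

Now let $n=2$. Any mixture $\bar q=\sum_j\theta_jq^j$ satisfies
\[
\sum_j\theta_j\KL(q^j\|q^0)=\KL(\bar q\|q^0)+\sum_j\theta_j\KL(q^j\|\bar q).
\]
Apply this to the vectors $\lambda^j$ with equal weights. Apply it also to the transitions at
each $(i,s,a)$, and integrate against $2\bar y$ and $\pi$. We obtain
$\cK(z^1)+\cK(z^2)-2\cK(\bar z)=I_1+I_2$, where
\[
I_j=\KL(\lambda^j\|\bar\lambda)
+\gamma H\,\E_{y^j,\pi}\big[\KL(p_{i,s}^{j,a}\|\bar p_{i,s}^a)\big].
\]
Draw $i\sim\lambda^j$ and run $\pi$ under $p_i^j$ up to an independent time $U$ with
$\mathbb P(U=t)=(1-\gamma)\gamma^t$. Since $\mathbb P(U>t)=\gamma^{t+1}$, the chain rule shows
that $I_j$ is the KL divergence between the laws of $(i,U,s_0,a_0,\dots,s_U)$ under $z^j$ and
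under $\bar z$. The corresponding laws of $(i,s_U)$ are $y^j$ and $\bar y$. By data processing,
$I_j\ge h(y^j,\bar y)^2$. The triangle inequality for $h$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
Put $y_0=y_1$ and
\[
h_t=h(y_t,y_{t+1}),\quad a_t=\|u_t-u_{t-1}\|_{y_{t-1}},\quad \phi_t=\tfrac12u_t^2,\quad
D_t=u_t+\phi_t-u_{t-1}-\phi_{t-1}.
\]
Since $|u_t|\le1$, we have pointwise
\begin{equation}\label{eq:point}
|D_t|\le\min\{2,\,2|u_t-u_{t-1}|\},\qquad
|\phi_{t+1}-\phi_t|\le\min\{\tfrac12,\,|u_{t+1}-u_t|\}.
\end{equation}

\emph{The kernel update.} Let
\[
J_t(z)=\ip{y_z}{G_t}+54\,\cK(z)=\sum_i\lambda_iJ_{t,i}(p_i)+54\KL(\lambda\|\mathrm{unif}).
\]
Each $p_{t,i}$ minimizes $J_{t,i}$ to within $e_t=t\epsilon/(H^2\eta)$, and $\lambda_t$ is optimal
for these kernels. Hence $J_t(z_t)\le\inf_zJ_t(z)+e_t$. Lemma~\ref{lem:mix}, applied to $z_t$ and
$z_{t+1}$, then gives $J_t(z_{t+1})\ge J_t(z_t)+27h_t^2-2e_t$. As $G_{t+1}-G_t=\ell+u_t+D_t$,
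\begin{equation}\label{eq:A}
J_{t+1}(z_{t+1})-J_t(z_t)\ge27h_t^2-2e_t+\ip{y_{t+1}}{\ell+u_t+D_t}.
\end{equation}

\emph{The policy update.} The set $\{u^\mu:\mu\in B(\pi)\}$ is convex, so first-order optimality
in \eqref{eq:agent} gives
\begin{equation}\label{eq:B}
\ip{Y_t}{u_{t+1}-u_t}\le\ip{y_t}{u_t(u_{t+1}-u_t)}
=\ip{y_t}{\phi_{t+1}-\phi_t}-\tfrac12a_{t+1}^2 .
\end{equation}

\emph{A potential.} Define $\Phi_t=\ip{Y_t}{\ell+u_t}-J_t(z_t)-\ip{y_t}{D_t}$ and
$f_t=D_t+\phi_{t+1}-\phi_t$. Combining \eqref{eq:A} and \eqref{eq:B} with
$u_{t+1}-u_t-D_{t+1}=\phi_t-\phi_{t+1}$, we get
\[
\Phi_{t+1}-\Phi_t\le2e_t-27h_t^2-\tfrac12a_{t+1}^2-\ip{y_{t+1}-y_t}{f_t}.
\]
By \eqref{eq:point} and the second bound in \eqref{eq:hell}, $\|f_t\|_\infty\le\frac52$ and
$\|f_t\|_{y_t}\le2a_t+2h_{t-1}+a_{t+1}$. The first bound in \eqref{eq:hell} now yields
\[
|\ip{y_{t+1}-y_t}{f_t}|\le\tfrac52h_t^2+2h_t(2a_t+2h_{t-1}+a_{t+1})
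\le\tfrac{49}2h_t^2+2h_{t-1}^2+\tfrac14a_t^2+\tfrac14a_{t+1}^2 .
\]
Therefore
\[
\Phi_{t+1}-\Phi_t\le2e_t+\tfrac14(a_t^2-a_{t+1}^2)+2(h_{t-1}^2-h_t^2).
\]
Since $h_0=0$ and $\Phi_1=-54\,\cK(z_1)-\frac12a_1^2$, summation gives
$\Phi_T\le2\sum_{t<T}e_t$.

\emph{The duality gap.} Fix $\mu\in B(\pi)$ and a strategy $z$. By \eqref{eq:agent},
$\ip{Y_T}{u^\mu}\le\ip{Y_T}{u_T}+\frac12$. Moreover,
\[
G_T=T(\ell+u^{\bar\mu})+u_{T-1}+\phi_{T-1}-u_T\le T(\ell+u^{\bar\mu})+\tfrac52 .
\]
Using $|D_T|\le2$ and $J_T(z_T)\le J_T(z)+e_T$, we conclude that
\[
\ip{Y_T}{\ell+u^\mu}\le\Phi_T+J_T(z_T)+\tfrac52
\le T\ip{y_z}{\ell+u^{\bar\mu}}+5+54\bar R+2\sum_{t\le T}e_t .
\]
Multiply by $H^2\eta/T$ and take the infimum over $z$. By the choice of $T$, the error terms
are at most $2H^3\eta^2+(T+1)\epsilon=\kappa$. This is the second inequality of \eqref{eq:gap}.
The first follows from \eqref{eq:game}.

Finally, $T\ge3$ gives $\kappa\ge H^3\delta+4\epsilon$. An iteration uses $m+1$ evaluations at
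$\pi_k$, and it tests at most $\lceil\log_2N\rceil$ targets with $(m+1)(T+1)$ evaluations each.
\end{proof}

\section{Proof of Corollary~\ref{cor:fj}}
The count follows from Theorems~\ref{thm:feasible} and \ref{thm:solver} with
$H\eta=\alpha/(20H^2)$. In the last iteration $\hi=1<N$, so $b_1$ was rejected. By
Lemma~\ref{lem:model}, the corresponding candidate has $\Psi_{b_1}(\bar\mu)\le\kappa+2\epsilon$.
The middle term of \eqref{eq:gap} is thus at most $2\kappa+2\epsilon$.

By Lemma~\ref{lem:mix}, $Y_T/T=y_z$ for some $z=(\lambda,p_0,\dots,p_m)$. For any policy $\pi'$,
take $\mu=\pi+\eta(\pi'-\pi)\in B(\pi)$. Replacing $\hat Q_i$ by $Q_i^\pi$ costs at most
$2\epsilon$. By \eqref{eq:grid}, replacing $b_1$ by $d_0=V_0^\pi(\rho)$ costs at most
$\kappa+2\epsilon$. Hence
\[
\sum_i\lambda_i\big(V^\pi_{i,p_i}(\rho)-d_i\big)
+\eta H\sum_i\lambda_i\E_{d^\pi_{p_i},\pi'}[A_i^\pi]
\le3\kappa+6\epsilon\le5\kappa\le20H^3\eta^2=\alpha\eta .
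\]
Taking $\pi'=\pi$ gives the first claim. The first sum is nonnegative, which gives the
second.\qed

\section{Proofs of Theorems~\ref{thm:hard}, \ref{thm:steps} and \ref{thm:oracle}}
\subsection{A Common Construction}
Let $\omega=\gamma/2\ge\frac14$. A state of \emph{level} $L$ \emph{computes}
$f=(f_0,f_1)\in[0,1]^2$, a function of the policy, if its robust values are $H\omega^Lf_0$ and
$H\omega^Lf_1$. A distribution over states of one level computes the corresponding average.
Absorbing states compute arbitrary constants at any level. Write $o_{ab}$ for the point mass at
an absorbing state with signals $(a,b)$.

Let distributions $q,q',q^j$ of level $L$ compute $f,f',f^j$. We build three kinds of states of
level $L+1$, all with zero signals. The action matters only in the third.

\textbf{Minimum.} The uncertainty set is the convex hull of the distributions
$\frac12q^j+\frac12o_{00}$. This state computes the coordinatewise minimum of the $f^j$. With a
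single input it only raises the level, and we use this to align levels without comment.

\textbf{Splitter.} The uncertainty set is the segment between $\frac12q+\frac12o_{01}$ and
$\frac12q'+\frac12o_{10}$. As values lie in $[0,H]$, the first endpoint is always a worst case
for reward, and the second for utility. This state computes $(f_0,f_1')$.

\textbf{Switch.} Let $\beta=1/(H+1)$. Action $1$ leads to $\frac12q+\frac12o_{00}$. Action $0$
leads to $q'$ with probability $\beta$ and otherwise stays in place. Let $\theta$ be the
probability of action $1$. Since $1-\gamma(1-\beta)=2\beta$, the Bellman equation at this state
$s$ reads
\[
\big(\theta+2\beta(1-\theta)\big)V_i(s)
=\omega\big(\theta\,\E_qV_i+2\beta(1-\theta)\,\E_{q'}V_i\big).
\]
So the state computes $xf+(1-x)f'$, where its \emph{variable} is
$x=\chi(\theta)=\theta/(\theta+2\beta(1-\theta))$.

The map $\chi$ is an increasing bijection of $[0,1]$, with
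$\chi'(\theta)=2\beta/(\theta+2\beta(1-\theta))^2$. From $1/H\le2\beta\le2/H\le1$ and
$H\eta\le1$ we get
\begin{equation}\label{eq:chi}
\tfrac H2(1-\chi)^2\le\chi'\le H,\qquad X:=\chi(\eta)\ge H\eta/3 .
\end{equation}
A \emph{leaf} is a switch between the constants $(1,0)$ and $(0,1)$. It has level $1$ and
computes $(y,1-y)$, where $y$ is its variable. In each instance below, $\rho$ is the point mass
at a final splitter, and the initial policy always plays action $0$. All variables are then
zero, and over the initial trust region they range independently over $[0,X]$.

\subsection{Proof of Theorem~\ref{thm:hard}}
The polynomial-time claim follows from Theorem~\ref{thm:feasible} and the linear programs of
Section~\ref{sec:practical}. For hardness we use H{\aa}stad's theorem \cite{hastad}: it is
NP-hard to approximate the size of a maximum cut within any constant factor below $17/16$.

Let $c^*\ge\frac12$ be the largest fraction of edges cut in a given graph. Orient its edges and
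take two disjoint copies. Let $\E_e$ average over the edges $e=(j,k)$ of both copies. Give each
vertex $j$ a leaf with variable $y_j$. Give each edge a switch between leaves $j$ and $k$, with
variable $x_e$. Put $\Lambda=\E_e[\frac X2y_j+(1-\frac X2)y_k]$, a convex combination of the leaf
variables. A splitter of level $3$ computes
\[
f_0=\E_e[x_ey_j+(1-x_e)y_k]=\Lambda+\E_e\big[(x_e-\tfrac X2)(y_j-y_k)\big],\qquad
f_1=1-\Lambda .
\]
Choose the threshold so that the constraint is $\Lambda\le X/2$. The initial policy is feasible,
and the instance is rational and of polynomial size.

The convex function $\E_e|y_j-y_k|$ attains its maximum over $[0,X]$-valued $y$ at a vertex of
the box, so it is at most $Xc^*$. Every feasible policy in the trust region therefore has
\[
f_0\le F:=\tfrac X2+\tfrac{X^2}2c^*\le X.
\]
In the units of $f$, the tolerance is $\nu'=\nu/(H\omega^3)\le1152\cdot10^{-6}X^2$, by
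\eqref{eq:chi}. Let $\zeta=2\nu'/X\le1$. Set $y_j=(1-\zeta)X$ on one side of a maximum cut in the
first copy and on the opposite side in the second, and $y_j=0$ elsewhere. Set $x_e=X$ if
$y_j>y_k$, and $x_e=0$ otherwise. Then $\Lambda=X/2-\nu'$ and $f_0=(1-\zeta)F\ge F-2\nu'$.

Any valid output thus has $F-3\nu'\le f_0\le F$. It follows that $(2f_0-X)/X^2$ lies in
$[c^*-0.007,\,c^*]$. This number is computable in polynomial time from the output, and it
approximates $c^*$ within a factor $1.02<17/16$.\qed

\subsection{Proof of Theorem~\ref{thm:steps}}
Set $t=2^{-13}H\eta$, $\zeta=2^{12}CH^2\eta^2$ and $n=\lfloor t/(100\zeta)\rfloor$. For small
enough $c$ we have $n\ge2$ and $H\eta\le\frac18$. In particular $\zeta\le t/2$.

Take leaves with variables $y_1,\dots,y_n$. For each $j<n$, a splitter computes $(y_j,1)$. A
switch between it and the constant $(1,0)$, with variable $x_j$, computes
$(1-x_j(1-y_j),\,x_j)$. Averages, two minimum states and a splitter of level $5$ then give
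\[
f_0=\frac1{33}\Big(\frac1n\sum_{j=1}^ny_j+32(1-P)\Big),\qquad
f_1=\frac12\min_{j<n}(1+x_j-y_{j+1}),
\]
where $P=\max\{\frac1{32},\,\max_{j<n}x_j(1-y_j)\}$. The constraint is $f_1\ge\frac38$, that is,
\begin{equation}\label{eq:chain}
y_{j+1}\le x_j+\tfrac14\qquad(j<n).
\end{equation}
The initial policy is feasible and has $f_0=31/33$. In the units of $f$, the tolerance
$CH^3\delta$ equals $2CH^2\eta^2/\omega^5\le\zeta/2$.

\emph{A locally optimal policy has $y_n>\frac34$.} Consider a feasible policy with
$y_n\le\frac34$, and let $j$ be the first index with $y_j\le\frac{31}{32}$. By \eqref{eq:chi},
$\chi'\ge2^{-13}H$ wherever $\chi\le\frac{63}{64}$. So any variable that is at most
$\frac{31}{32}$ can be raised by any amount up to $t$ within the trust region. Raise $y_j$ by
$t/2$. Raise each $x_i\le\frac{31}{32}$ by $t$ if $i=j-1$, and by $\zeta$ otherwise.

Each inequality in \eqref{eq:chain} now has slack at least $\zeta$. If $x_i$ was raised, this
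follows from feasibility and $t/2\ge\zeta$. Otherwise the slack is at least $\frac7{32}$. Hence
$f_1\ge\frac38+\zeta/2$. Next, $P$ has grown by at most $\zeta$, because for $j>1$ the term
$x_{j-1}(1-y_{j-1})$ is below $\frac1{32}$ whatever $x_{j-1}$ is. So $f_0$ has grown by at least
\[
\frac1{33}\Big(\frac t{2n}-32\zeta\Big)\ge\frac{18}{33}\zeta>\frac\zeta2 .
\]
The original policy was therefore not $CH^3\delta$-locally optimal.

\emph{Reaching $y_n>\frac34$ takes many steps.} Every iterate has $f_0\ge31/33$, which forces
$P\le\frac1{16}$. So $y_j\le\frac34$ implies $x_j\le\frac14$, and then $y_{j+1}\le\frac12$ by
\eqref{eq:chain}. In particular, all $y_j$ exceed $\frac34$ at time $K$. Let $k_j\ge1$ be the
first time at which $y_j>\frac34$. Up to time $k_j-1$ we have $y_{j+1}\le\frac12$. By
\eqref{eq:chi}, one step changes a variable by at most $H\eta$. Thus
\[
k_{j+1}-k_j\ge\frac1{4H\eta}-1\ge\frac1{8H\eta}.
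\]
It follows that $K\ge(n-1)/(8H\eta)$. Since $n-1\ge t/(300\zeta)$, this is at least
$c/(H^2\delta)$ for a small enough $c$ depending only on $C$.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}
The members of the family are indexed by the nonempty proper subsets $I$ of $\{1,\dots,n\}$.
With $n$ leaves, two minimum states and a splitter of level $3$, compute
\[
f_0=\min_{j\in I}y_j,\qquad f_1=\min_{j\notin I}(1-y_j).
\]
The constraint is $f_1\ge1-X/4$. Put $\nu=H\omega^3X/4$, which is at least $H^2\eta/768$ by
\eqref{eq:chi}. The initial policy is feasible and has reward zero. The choice
$y=X\mathbf 1_I$ has reward $4\nu$ and slack $\nu$. Any feasible policy with reward above $\nu$
determines $I$, since then $I=\{j:y_j>X/4\}$.

Let each evaluation choose, at every state-action pair, the minimizing vertex of smallest
index. Only the two minimum states depend on $I$, and neither is reachable from a leaf. The
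whole answer is therefore determined by the query and the two leaves selected at those states.
So each query has at most $n^2$ possible answers over the family.

A deterministic algorithm with $K$ evaluations has at most $n^{2K}$ outputs, and hence succeeds
on at most $n^{2K}$ members. Averaging over the internal randomness of a randomized algorithm
gives $n^{2K}\ge(2^n-2)/2\ge2^{n-2}$, which is the claim.\qed

\end{document}
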